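# Ghost orbits in discrete time spiking neural networks

Claude

*Autonomous unpublished manuscript*

### Undecidable transitions to neural death, and the exact range of generic periodicity

**Abstract.** We give limits to Cessac's classification of the dynamics of discrete time leaky integrate and fire networks (the BMS model). First, take the BMS model with zero external current and any leak rate $0<\gamma<1$, and multiply an integer weight matrix by a gain. The gains producing neural death can form windows indexed by any set of integers decidable in linear space, and no algorithm decides whether the transition to activity is unique. Second, add synaptic currents decaying at a rate $0<\alpha<1$, and give all neurons the same constant current $I$, the threshold being $1$. Raster plots are eventually periodic for generic weights, on every architecture, if and only if $I\neq 1-\gamma$ or $\alpha<\gamma$. When $I=1-\gamma$ and $\alpha>\gamma$, any two-counter machine is simulated by an open set of weights on a suitable architecture, although every branch of the dynamics is a contraction. With tuned weights the simulation works at this current for all $\alpha\ne\gamma$.

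---

A leaky neuron forgets its past exponentially fast, and in discrete time it emits at most one bit per step. One therefore expects a finite network of such neurons to behave like a finite automaton. Cessac [4] made this precise for the model of Beslon, Mazet and Soula [16]. The asymptotic dynamics is periodic whenever it stays away from the firing threshold, and this is the generic situation. He also isolated an exceptional object, the *ghost orbit*, along which a potential accumulates on the threshold without reaching it. Near a ghost orbit a neuron can wait arbitrarily long before firing. He warned that this makes the nature of the dynamics hard to decide in practice, and asked what becomes of the mechanism in richer models.

We consider two questions raised by that work.

- The simulations of [4, §5.1] show one transition from neural death to activity as the weights are scaled up. What can the set of gains giving neural death be, for a given network?
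- Synapses in the BMS model are instantaneous. Does generic periodicity survive when synaptic currents decay exponentially, and how badly can it fail?

In both cases the answer comes from using nearly ghost neurons as clocks. After the preliminaries of sections 1 and 2, we show in section 3 that neural death in the BMS model can return in infinitely many windows of the gain, indexed for instance by the primes. Whether it returns at all is undecidable. In section 4 we add decaying synaptic currents and find exactly the decay rates and common external currents for which generic periodicity holds. In section 5 we show that, when the current is that of a ghost orbit and the synapses decay more slowly than the membrane, an open set of networks on a suitable architecture is Turing universal. Arbitrarily weak decaying currents suffice.

The closest dynamical work is that of Cessac and Viéville [5], who prove periodicity away from the threshold for conductance based synapses. Universality is known for other neural models, through resources that are absent here. Analog networks and piecewise affine maps use expanding branches [8, 15]. Maass's spiking networks use real-valued spike times [11]. The discrete time model of [6] has integer-valued spikes and neurons that do not leak, and in [10] the network depends on the input. We borrow the storage of numbers in phase differences from [11] and from parametric timed automata [2]. The idea that two clock rates suffice for undecidability comes from hybrid systems [1].

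**Warning.** Our examples are designed networks, and they say nothing about random ones. In section 5, "open" refers to the weights of the synapses that are present. Absent synapses remain absent and the current is exactly tuned. The simulation there is exponentially slow and assumes exact arithmetic.

## 1 General context.

### 1.1 Model definition.

Fix $0<\alpha,\gamma<1$ and $I\in\mathbb R$. Neuron $i\in\{1,\dots,N\}$ has a membrane potential $V_i$ and a synaptic current $J_i$. It fires at time $t$, written $\eta_i(t)=1$, if $V_i(t)\ge1$. Otherwise $\eta_i(t)=0$. The dynamics is

$$
\begin{aligned}
J_i(t+1)&=\alpha J_i(t)+\sum_jK_{ij}\eta_j(t),\\
V_i(t+1)&=\gamma V_i(t)\,(1-\eta_i(t))+\sum_jW_{ij}\eta_j(t)+J_i(t+1)+I .
\end{aligned}\tag{1}
$$

For $K=0$ and $J=0$ this is the BMS model with threshold $1$. For $W=0$ it is the usual integrate and fire network with exponential synapses.

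An *architecture* specifies $N$ and the entries of $W$ and $K$ that may be nonzero. These entries form the vector of *weights* $p\in\mathbb R^D$. Neuron $j$ is *presynaptic* to $i$ if $W_{ij}$ or $K_{ij}$ is among them. The sequence $(\eta(t))_{t\ge0}$ is the *raster plot*. An orbit *dies* if its raster plot contains finitely many spikes. A network is in *neural death* if all its orbits die.

### 1.2 Interpretation of the ghost current.

Put $I_c=1-\gamma$. When $I=I_c$, an isolated neuron started at $V=J=0$ has $V(t)=1-\gamma^t$. This is the first example of a ghost orbit in [4, §3.4], and we call $I_c$ the *ghost current*. At this current the threshold reads the sign of $V-1$, however small that quantity has become. An old input can therefore still determine the time of a spike.

## 2 Preliminary results.

### 2.1 Response at the ghost current.

Let $I=I_c$ and $u_i=V_i-1$. Put

$$
\mu=\max(\alpha,\gamma),\qquad \nu=\min(\alpha,\gamma),\qquad h(n)=\sum_{k=0}^n\gamma^k\alpha^{n-k},\qquad H=\sum_{n\ge0}h(n)<\infty .
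$$

We have $h(n)\ge\mu^n$, and $h(n)=O(\mu^n)$ if $\alpha\ne\gamma$. Iterating (1) gives, for $t\ge t_0$,

$$
\begin{aligned}
u_i(t+1)={}&\gamma^{t+1-t_0}u_i(t_0)+\alpha h(t-t_0)J_i(t_0)-\sum_{s=t_0}^t\gamma^{t+1-s}V_i(s)\eta_i(s)\\
&+\sum_{s=t_0}^t\sum_j\big[W_{ij}\gamma^{t-s}+K_{ij}h(t-s)\big]\eta_j(s).
\end{aligned}\tag{2}
$$

In particular, suppose that a neuron without input fires at time $s$, or has $V(s)=0$. Then for $n\ge1$, up to and including its next spike,

$$
u(s+n)=\gamma^n\big(J(s)\,\Gamma(n)-1\big),\qquad \Gamma(n)=\sum_{k=1}^n(\alpha/\gamma)^k. \tag{3}
$$

### 2.2 Gates.

Let $I$ be arbitrary and fix a *unit* $v\ge1$. The following neurons receive only synapses of type $W$, and have $J=0$.

- The *pacemaker* $P$ receives the weight $v-I$ from itself. Started at $V=v$, it fires at every step.
- An *OR gate* receives $v$ from each of its inputs and $-I$ from $P$.
- A *NOT gate* receives $-v$ from its single input and $v-I$ from $P$.

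While $P$ fires, the total current into a gate lies in $\{0,v,2v,\dots\}$. If the gate starts at $0$ or $v$, its leak term $\gamma V(1-\eta)$ therefore always vanishes. The gate then *obeys its rule*: its firing state at time $t+1$ is the OR, or the negation, of its inputs at time $t$.

### 2.3 Finite automata.

Threshold networks can implement finite automata [12]; see [14, §10.39.6] for leaky neurons. We need a version that works in real time and detects its own corruption.

Let $\sigma(t)\in\Sigma$ be the spiking pattern of some neurons, called *sensors*. Let $\delta:Q\times\Sigma\to Q$ be a finite automaton whose initial state satisfies $\delta(q_0,0)=q_0$. A *run* is a sequence with $q(t+1)=\delta(q(t),\sigma(t))$.

**Lemma 1.** *There is a circuit of gates, with an output gate for each $F\subset Q$ and one error gate, having the following properties.*

1. *There is a "clean" initial state from which, as long as the gates obey their rules, the error gate is silent and the output gate of $F$ fires at time $t+10$ if and only if $q(t+1)\in F$. Here $q$ is the run with $q(t)=q_0$ for $t\le0$.*
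2. *Take any initial state. If from some time on the gates obey their rules and the error gate is silent, then from some time on the outputs are given in the same way by some run.*
3. *Every cycle of the circuit, and every path from a sensor to an output, contains a NOT gate.*

*Proof.* Any Boolean function of the values of some signals at times $t,\dots,t+3$ can be delivered at time $t+8$ by an acyclic circuit ending with a NOT gate. Indeed, one-input OR gates and NOT gates deliver all literals at time $t+4$. Four layers OR, NOT, OR, NOT then evaluate a conjunctive normal form.

For each $w\in\Sigma^4$ build in this way a gate $e_w$ that fires at $t+8$ exactly when $\sigma(t)\cdots\sigma(t+3)=w$. Using four layers NOT, OR, NOT, OR, build gates $y_q$ with

$$
y_{q'}(t+4)=\bigvee_{\delta(q,w)=q'}\big(y_q(t)\wedge e_w(t)\big).
$$

The output gate of $F$ is the OR of the $y_q$ with $q\in F$. The error gate fires at $t+8$ unless exactly one $y_q$ and exactly one $e_w$ fire at $t$, and $y_{\delta(q,w_1)}$ fires at $t+1$. Here $w_1$ is the first letter of $w$.

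Put $\sigma(t)=0$ for $t<0$. The gate equations then have a solution on all of $\mathbb Z$ in which $y_q(t+8)=1$ exactly when $q(t)=q$. Its values at time $0$ depend only on $\sigma$ at negative times, and they define the clean state. This proves 1. For 2, let $q(t)$ be the index of the unique $y_q$ firing at $t+8$. Property 3 holds by construction. ∎

Thus an automaton may react to the pattern $\sigma(t)$ by issuing a *command at time $t$*, recorded in its next state. The corresponding gate fires at time $t+10$.

## 3 Neural death in the BMS model.

In this section $K=0$, $J=0$ and $I=0$. For a matrix $W$ let

$$
\mathcal D(W)=\{C>0:\ \text{the network with weights } CW \text{ is in neural death}\}.
$$

Put $C_0=+\infty$ and $C_n=(1-\gamma)/(1-\gamma^n)$ for $n\ge1$. The *windows* $\mathcal I_n=[C_n,C_{n-1})$ partition $(1-\gamma,+\infty)$. A neuron receiving a constant current $C\in\mathcal I_n$ fires with period $n$.

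A set $A$ of positive integers is *decidable in linear space* if a Turing machine, given $n$ in binary, decides whether $n\in A$ using $O(\log n)$ cells.

**Theorem 1.** *Fix $0<\gamma<1$ and an integer $G\ge2/(1-\gamma)$. For every set $A$ decidable in linear space there is a matrix $W$, with entries in $\{0,1,G,-G\}$, such that*

$$
\mathcal D(W)=(0,1/G)\ \cup\ \bigcup_{n\in A}\mathcal I_n .
$$

*Proof.* *The program.* Consider finite programs, independent of $n$, acting on registers with values in $\mathbb Z/n\mathbb Z$. An instruction adds $\pm1$ to a register, or branches according to whether a register is zero.

For $n\ge2$, a block of $c$ registers used as digits forms a counter of capacity $n^c$. The number $n$ can be loaded into such a counter by incrementing another register until it returns to zero. A Turing machine using $s$ cells is simulated by finitely many counters bounded by $2^{O(s)}$ [7, 12]. Hence some program, started with zero registers, decides whether $n\in A$ for all $n\ge2$. It never repeats a configuration, so it takes fewer than $n^c$ steps for some constant $c$.

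Add $c$ registers that count these steps in base $n$. Let the program *restart*, with all registers zero, whenever it rejects or this counter overflows. Before anything else, let it test whether $0+1=0$, that is, whether $n=1$, and in that case answer directly. The resulting program, with registers $r_1,\dots,r_k$, has two properties for every $n\ge1$.

- From its initial configuration it accepts if $n\in A$, and restarts otherwise.
- From *any* configuration it accepts or restarts after finitely many steps.

*The network.* We describe the weights $CW$. Take a pacemaker and gates of unit $v=CG$. Add *oscillators* $O_0,\dots,O_k$, which are the sensors of an automaton. Each oscillator receives the weight $C$ from $P$ and the weight $CG$ from an output gate of its own.

Let $C\in\mathcal I_n$ and suppose that $P$ keeps firing. After its first spike, an oscillator has a nonnegative potential. A command at time $t$ then *forces* it to fire at time $t+11$. Unless forced earlier, it fires exactly $n$ steps after its previous spike. We store $r_j$ as the difference, modulo $n$, between the last firing times of $O_j$ and $O_0$. The automaton runs the program through three routines.

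- **Restart.** Wait for a spike of $O_0$, then force all oscillators simultaneously. The waiting state is $q_0$.
- **Add $\pm1$ to $r_j$.** For $i=0,\dots,k$ in turn, wait for a spike of $O_i$. Force $O_i$ to fire $12$ steps after that spike if $i\ne j$, and $12\pm1$ steps after it if $i=j$.
- **Test $r_j$.** Wait for a spike of $O_0$ and check whether $O_j$ fires at the same time.

Each routine ends with a pause of $12$ steps, after which no command is pending. A routine begun with no pending command has the intended effect on the registers. The accepting state is absorbing.

Finally, let $\dagger$ be the OR of the error gate and of the output gate of the accepting state. It sends the weight $-CG$ to $P$, so a spike of $\dagger$ makes $P$ silent at the next step.

*An orbit dies if $P$ is ever silent.* The only excitatory input of $P$ is its own, so $P$ then remains silent. Since $I=0$, a neuron that no longer receives excitation stops firing. This applies to the NOT gates. By Lemma 1(3) the remaining neurons form an acyclic graph, so they stop one after another.

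*The four ranges of $C$.*

If $C<1/G$, then $P$ cannot fire twice in succession. Every orbit dies.

If $1/G\le C\le1-\gamma$, start from the clean state with the oscillators at $0$. They never reach the threshold, the automaton stays in $q_0$, and $P$ fires forever.

If $C\in\mathcal I_n$ with $n\notin A$, the same initial state makes the program restart forever. Again $P$ never stops.

Let $C\in\mathcal I_n$ with $n\in A$, and suppose that $P$ fires at all times on some orbit. Then $\dagger$ never fires. Each gate receives a current equal to $0$ or at least $CG>2$. Its potential is thus at least $-\gamma^t|V_i(0)|$, which eventually exceeds $-1$, and from then on the gate obeys its rule. Each oscillator receives at least $C>1-\gamma$, so it fires infinitely often. The error gate is eventually silent, and by Lemma 1(2) the outputs eventually follow a run of the automaton.

Every routine terminates, from any of its states. Once one routine has been executed in full, all later ones act correctly. The program therefore accepts or restarts, and after a restart it accepts. So $\dagger$ fires, a contradiction. ∎

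**Corollary 1.** *Fix $0<\gamma<1$. No algorithm decides, given an integer matrix $W$, whether $\mathcal D(W)$ is an interval. No algorithm approximates $\sup\mathcal D(W)$ within a fixed factor, even when this supremum is known to be finite.*

*Proof.* Given a Turing machine, let $A$ be the set of $n\ge2$ such that it halts on the empty tape within $\log_2n$ steps. The construction of $W$ is effective. If the machine never halts, then $\mathcal D(W)=(0,1/G)$. If it halts, then $\mathcal D(W)$ is disconnected and its supremum lies in $(1-\gamma,1]$. We may take $G$ as large as we wish. ∎

**Remark.** The windows accumulate at $C=1-\gamma$, where the oscillators follow a ghost orbit. The memory of the network is finite in each window and grows without bound as this orbit is approached.

## 4 Generic asymptotic dynamics.

We return to the full model (1).

**Theorem 2.** *Let $0<\alpha,\gamma<1$ and $I\in\mathbb R$. The following are equivalent.*

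1. *For every architecture there is an open set of weights, of full Lebesgue measure, for which all raster plots are eventually periodic.*
2. *$I\ne I_c$ or $\alpha<\gamma$.*

### 4.1 Counting raster plots.

Fix an architecture and $\rho\in(\max(\alpha,\gamma),1)$. For a state $x=(V,J)$ use the norm $\max_i\max(|V_i|,\,\alpha|J_i|/(\rho-\gamma))$. Let $w$ be a word of $\ell$ spiking patterns. Applying (1) with the spikes prescribed by $w$ gives an affine map

$$
F_w(x,p)=L_wx+b_w(p),\qquad \|L_w\|\le\rho^\ell .
$$

The coefficients of the affine map $b_w$ are bounded uniformly in $w$. It suffices to treat weights in a bounded open set. For these there is a forward invariant ball $\mathcal M$ that every orbit enters.

The next lemma adapts the multiplicity argument of [3, 9]. Passing from such a count to periodicity for almost every parameter is a method used in [13]. The additional difficulty here is that $I$ is fixed, so a potential may approach the threshold for *all* weights.

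**Lemma 2.** *For almost every $p_0$ and every $\epsilon>0$ there is an open ball $U\ni p_0$ with the following property. The set $\mathcal L_\ell$ of words $\eta(0)\cdots\eta(\ell-1)$ produced by pairs $(x,p)\in\mathcal M\times U$ has $O(e^{\epsilon\ell})$ elements.*

*Proof.* Call *test* the $V_i$-component of some $F_w$, minus $1$. Because of the reset, its linear part in $x$ depends only on $i$, on the length of $w$, and on the last firing time of $i$ in $w$. The tests with $|w|<n$ thus fall into at most $Nn^2$ classes with a common linear part in $x$. Two distinct tests in a class differ by a nonzero affine function of $p$. Take $p_0$ outside the zero sets of all these functions, for all $n$. This excludes a null set.

Choose $n$ with $\mathcal N:=(Nn^2+1)^{2N+D}\le e^{\epsilon n}$. At $p_0$, distinct tests in a class differ by at least some $\tau>0$. Choose $r$ and $U$ so small that each test with $|w|<n$ varies by less than $\tau/2$ on $B\times U$, for every ball $B$ of radius $r$. Then at most one test in each class vanishes somewhere on $B\times U$.

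Now $m$ affine functions on $\mathbb R^d$ have at most $(m+1)^d$ patterns of signs "$\ge0$" and "$<0$". The signs of the tests determine the first $n$ spiking patterns. So $B\times U$ produces at most $\mathcal N$ words of length $n$.

Shrink $U$ so that $F_w(B\times U)$ lies in a ball of radius $r$ whenever $|w|=n$. This is possible because $\rho^n<1$. Cover $\mathcal M$ by finitely many balls of radius $r$ and iterate. We obtain $\#\mathcal L_{kn}=O(\mathcal N^k)$. ∎

### 4.2 Proof of Theorem 2.

Suppose that $I=I_c$ and $\alpha\ge\gamma$, so that $\Gamma(n)\to\infty$. Take a neuron without input, with $V(0)=0$ and $J(0)>0$. By (3) it fires infinitely often. Since $J(s)\to0$, its interspike intervals tend to infinity. Hence 1 fails.

Now assume 2. Choose $\beta\in(0,1/2)$, and then $\epsilon>0$, such that

$$
e^{-2\epsilon}\gamma^\beta>\rho,\qquad\text{and, if }\alpha<\gamma,\qquad e^{-2\epsilon}>(\alpha/\gamma)^\beta. \tag{4}
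$$

Countably many balls $U$ from Lemma 2 cover almost all weights, so we may work in one of them.

*Good weights.* Call *observables* the functions $V_i-1$, $J_i$ and, if $\alpha<\gamma$,

$$
\psi_i=V_i-1+\frac{\alpha}{\gamma-\alpha}J_i .
$$

For an observable $\varphi$ put $\varphi_w(p)=\varphi(b_w(p))$. Let $\|\varphi_w\|$ be the largest modulus of a coefficient of this affine function, the constant term included.

If $f\not\equiv0$ is affine and $z<1/2$, the set $\{p\in U:|f(p)|\le z\|f\|\}$ has measure $O(z)$, uniformly in $f$. Indeed, if it is nonempty then some nonconstant coefficient is at least a fixed multiple of $\|f\|$ in modulus, and the set lies in a slab of width $O(z)$. Let $U_\ell$ be the set of $p\in U$ such that

$$
|\varphi_w(p)|>e^{-2\epsilon\ell}\|\varphi_w\|
$$

for all $w\in\mathcal L_\ell$ and all observables with $\varphi_w\not\equiv0$. This set is open, and its complement in $U$ has measure $O(e^{-\epsilon\ell})$. It remains to prove eventual periodicity for $p\in U_\ell$, for all large $\ell$.

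Consider an orbit in $\mathcal M$ and a time $t\ge\ell$. Let $w=\eta(t-\ell)\cdots\eta(t-1)$. Then $\varphi(x(t))=\varphi_w(p)+O(\rho^\ell)$. For large $\ell$, (4) therefore gives:

> $(*)$ If $\|\varphi_w\|\ge\gamma^{\beta\ell+1}$, then $\varphi(x(t))$ has the sign of $\varphi_w(p)$, and its modulus is at least $\frac12e^{-2\epsilon\ell}\|\varphi_w\|$.

Let $t-k$ be the last firing time of $i$ in $w$, with $k=\ell$ if there is none. For $\varphi=V_i-1$ and for $\varphi=\psi_i$, the constant term of $\varphi_w$ is

$$
\chi_k=I\,\frac{1-\gamma^k}{1-\gamma}-1 .
$$

The other coefficients are sums of nonnegative terms. A presynaptic spike at a time $t-k'$, with $1\le k'\le k$, contributes at least $\gamma^{k'-1}$ to one of them.

*Case $I\ne I_c$.* The numbers $\chi_k$ are bounded away from zero, except possibly for one index $k^*$ with $\chi_{k^*}=0$. Take $\ell$ large compared with $k^*$. If $k\ne k^*$, or if a presynaptic neuron fired during $[t-k,t-1]$, then $(*)$ shows that $w$ determines $\eta_i(t)$. In the remaining situation $V_i(t)-1$ is a positive multiple of $J_i(t)$.

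So $w$ and the signs of the $J_i(t)$, taken in $\{-,0,+\}$, determine $\eta(t)$ and hence the next word $w'$. They also determine the signs of the $J_i(t+1)$. Indeed, either no spike arrives through a synapse of type $K$ and the sign is unchanged, or $\|(J_i)_{w'}\|\ge1$ and $(*)$ applies. The word and the signs thus evolve by a map of a finite set, and the raster plot is eventually periodic.

*Case $I=I_c$ and $\alpha<\gamma$.* Here $\chi_k=-\gamma^k$. We need only consider a neuron $i$ that fires infinitely often, and large $t$. Let $t-k'$ be the last time before $t$ at which $i$ or a presynaptic neuron fired. The word $w$ shows whether $k'\le\beta\ell+1$. If so, $(*)$ applies to $V_i-1$, and $w$ determines $\eta_i(t)$.

Otherwise put $s=t-k'+1$, which is at least $\ell$ for large $t$. By (2), for $0\le n\le k'-1$,

$$
u_i(s+n)=\gamma^n\Big[\psi_i(x(s))-\frac{\alpha}{\gamma-\alpha}J_i(s)\,(\alpha/\gamma)^n\Big].
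$$

Because of the spike at time $s-1$, the affine function attached to $\psi_i$ at time $s$ has norm at least $\gamma$. So $(*)$ gives $|\psi_i(x(s))|\ge\frac\gamma2e^{-2\epsilon\ell}$. By (4) this term dominates the bracket when $n\ge\beta\ell-1$. Hence $u_i(t-1)$ and $u_i(t)$ have the same sign. The neuron is silent at $t-1$, so it is silent at $t$.

Eventually, then, $\eta(t)$ is a function of the preceding $\ell$ patterns, and the raster plot is eventually periodic. ∎

## 5 Coding computations with spiking sequences.

A *two-counter machine* has finitely many instructions and two counters $c_1,c_2\in\mathbb N$. On input $n$ it starts with $(c_1,c_2)=(n,0)$. At each step it observes which counters vanish, changes at most one counter by $\pm1$, and selects its next instruction. One instruction is "halt". There is such a machine whose set of halting inputs is undecidable [12].

Consider a network with one *display neuron* for each instruction. We say that an orbit *executes* the machine on input $n$ if two conditions hold. The display neurons fire one at a time, in the order in which the machine visits its instructions. The orbit dies if and only if the machine halts.

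**Theorem 3.** *Let $\alpha\ne\gamma$ lie in $(0,1)$, let $I=I_c$, and fix a two-counter machine. There are an architecture, a nonempty set $\mathcal U$ of weights, and a bounded sequence of states $x_n$, differing only in five coordinates, with the following property. For all weights in $\mathcal U$, every orbit starting in a certain neighbourhood of $x_n$ executes the machine on input $n$. Moreover:*

1. *If $\alpha>\gamma$, one can take $\mathcal U$ open, with all $|K_{ij}|$ below any prescribed positive bound.*
2. *For any $\alpha\neq\gamma$, one can instead take $\mathcal U$ to be a single point with $W=0$.*
3. *In either version, if $\alpha$ and $\gamma$ are rational, one can arrange that $\mathcal U$ contains a rational point and that $x_n$ is rational and computable from $n$.*

### 5.1 Timers.

We use gates of unit $v=2$. They tolerate small perturbations. Suppose that the initial potentials of the gates and of $P$ change by at most $1/4$, and their total currents by at most $(1-\gamma)/4$. By induction their potentials stay within $1/4$ of the values $0,2,4,\dots$, so they still obey their rules. This covers small changes of the weights and small nonzero initial values of $J$.

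A *cell* is a sensor with two inputs, both output gates of the automaton.

- The *set gate* has the weight $K=\kappa$, where $0<\kappa<1/(8H)$. Its response in (2) is $\kappa h(n)$.
- The *hold gate* has the response $-\zeta\nu^n$, where $\zeta=1$. If $\alpha>\gamma$, this is obtained with $W=-\zeta$. If $\alpha<\gamma$, it is obtained with $W=-\gamma/\alpha$ and $K=(\gamma-\alpha)/\alpha$.

When $\alpha>\gamma$ we allow $\kappa$ and $\zeta$ to vary by ten per cent about their chosen values. All constants below are uniform over this range.

A cell starts with $|V|\le1/4$ and $|J|\le\kappa$. Take $t_0=0$ in (2). The positive terms then add up to less than $1/2$. Hence **a cell is silent at time $t+1$ whenever its hold gate fires at time $t$.**

The automaton *sets* a cell by commanding its set gate once. It commands the hold gate at every step until it *releases* the cell. It resumes holding at the first spike of the cell after the release, and we call that spike the *ring*. All other spikes of the cell are ignored. Put

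$$
\lambda=\frac{\log(1/\nu)}{\log(\mu/\nu)}>1 .
$$

**Lemma 3.** *There is a constant $n_0$ with the following property. Suppose that a cell is set at a time $s$, at least $n_0$ steps after time $0$ and after its previous ring. Suppose that it is released at a time $r>s$, and is not set again before it rings. Then it rings at time $s+\lambda(r-s)+O(1)$, uniformly in $r$, $s$ and the past.*

*Proof.* Take $n_0\ge10$, and put $s'=s+10$, $r'=r+9$ and $t_0=s'-n_0+1$. The hold gate fires throughout $[t_0-1,r']$, so the cell is silent on $[t_0,r'+1]$. The state of the cell is bounded. For $t\ge r'$, and until the cell fires, (2) gives

$$
u(t+1)=O(\mu^{t-t_0})+\kappa h(t-s')-\zeta\sum_{k=t_0}^{r'}\nu^{t-k}.
$$

For $n_0$ large, the first term is at most half of the second in modulus. Thus

$$
u(t+1)=f_1(t)\,\mu^{t-s}-f_2(t)\,\nu^{t-r},
$$

where $f_1$ and $f_2$ lie between two positive constants. Now

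$$
\mu^{t-s}/\nu^{t-r}=(\mu/\nu)^{\,t-s-\lambda(r-s)} .
$$

So there is a constant $c$ such that the expression for $u(t+1)$ is negative when $t\le s+\lambda(r-s)-c$, and positive when $t\ge s+\lambda(r-s)+c$. Since $s+\lambda(r-s)\ge r$, the lemma follows. ∎

Choose $m$ with $\Lambda:=\lambda^m\ge3$. A *timer* is a chain of $m$ cells, all set at the same time. Releasing the timer releases the first cell. Each ring releases the next cell, and the last ring is the ring of the timer. By Lemma 3 there is a constant $E$ such that a timer which has rested for $n_0$ steps, is set at $s$, and is released at $r>s$, rings after $r$, at time

$$
s+\Lambda(r-s)\pm E. \tag{5}
$$

Here and below, $\pm E$ denotes an error of modulus at most $E$.

### 5.2 Proof of Theorem 3.

Write $c_j=\xi_j-\xi_3$ for $j=1,2$, starting from $(\xi_1,\xi_2,\xi_3)=(n,0,0)$. Every step of the machine can be performed by adding $1$ to the $\xi_j$ with $j$ in some set $R\subset\{1,2,3\}$. For example, $R=\{2,3\}$ decrements $c_1$.

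*Rounds.* Round $k$ simulates step $k$. It is triggered by five events, at times $a_0,a_1,a_2,a_3$ and $b$. Put

$$
d_j=(-1)^k(a_j-a_0)\quad(j=1,2,3),\qquad g=b-a_0 .
$$

There are two banks of timers, used in even and odd rounds respectively. Each consists of $X_0,\dots,X_3$, $Y_0,\dots,Y_3$ and $T$. The automaton applies the following rules.

1. At time $a_j$, set $X_j$ and $Y_j$. At time $a_0$, also set $T$.
2. At time $b$, command the display neuron of the current instruction. Unless this is "halt", perform a step of the machine, declaring $c_j=0$ if and only if $d_j<d_3$. Record the resulting set $R$ and release $X_0,\dots,X_3$.
3. If $j\in R$, release $Y_j$ when $X_j$ rings. Release all other $Y_j$, including $Y_0$, when $X_0$ rings.
4. Release $T$ when $Y_0$ rings.

The rings of the $Y_j$ and of $T$ are the events $a_j'$ and $b'$ of the next round. The comparison in rule 2 needs only the parity of $k$ and the order of the events. So these rules define a finite automaton.

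*One round.* Put $E_1=\Lambda^2E$ and choose an integer $\Delta\ge10(E_1+1)+n_0$. Suppose that the timers of the bank have rested when they are set, and that

$$
0<d_j\le g/2\quad(j=1,2,3),\qquad g\ge\Delta. \tag{6}
$$

Then every timer is released after it is set. By (5), $X_j$ rings at $z_j=a_j+\Lambda(b-a_j)\pm E$, and

$$
\begin{aligned}
a_j'&=a_j+\Lambda^2(b-a_j)\pm(\Lambda+1)E &&(j\in R\text{ or }j=0),\\
a_j'&=a_j+\Lambda(z_0-a_j)\pm E &&(j\notin R,\text{ including }j=0),\\
b'&=a_0+\Lambda(a_0'-a_0)\pm E .
\end{aligned}
$$

Subtracting, and using $2(\Lambda+1)\le\Lambda^2$, we obtain

$$
d_j'=\begin{cases}(\Lambda-1)(\Lambda+1)\,d_j\pm E_1,&j\in R,\\ (\Lambda-1)\,d_j\pm E_1,&j\notin R,\end{cases}
\qquad g'=(\Lambda-1)\Lambda^2g\pm E_1 . \tag{7}
$$

The same formulas and (6) give

$$
z_j\le a_0+\tfrac32\Lambda g+E<a_0'<b',\qquad a_j'-b\ge(\Lambda-1)\frac g2-E\ge n_0 . \tag{8}
$$

*The first round.* Take $a_0=\Delta$, $d_2=\Delta$ and $d_3=2\Delta$. Let $d_1$ be an integer within $1$ of $\Delta(\Lambda+1)^n$, and let $g=4\max_jd_j$. The five events are the first spikes of five extra sensors without input, whose later spikes are ignored. By (3), such a sensor first fires at a prescribed time $\tau\ge2$ if

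$$
V(0)=0,\qquad J(0)=\frac{2}{\Gamma(\tau-1)+\Gamma(\tau)}\le\frac\gamma\alpha .
$$

The same holds for all nearby initial states. In the state $x_n$ these five sensors have these values, the cells are at $V=J=0$, the pacemaker is at $V=2$, and the circuit is clean.

*All rounds.* Suppose that $y_{k+1}=m_ky_k\pm E_1$ with all $m_k\ge2$. Summing a geometric series gives $y_k=m_0\cdots m_{k-1}(y_0\pm E_1)$. So if (7) holds in all rounds before $k$, then in round $k$

$$
\begin{aligned}
d_j&=(1\pm\tfrac1{10})\,\Delta\,(\Lambda-1)^k(\Lambda+1)^{\xi_j}\qquad(j=1,2),\\
d_3&=(1\pm\tfrac1{10})\,2\Delta\,(\Lambda-1)^k(\Lambda+1)^{\xi_3}.
\end{aligned}
$$

For the same reason, $d_j$ is at most $\frac{11}{10}(\Lambda^2-1)^k$ times its initial value, and $g$ is at least $\frac9{10}((\Lambda-1)\Lambda^2)^k$ times its initial value. Since $\Lambda^2\ge\Lambda+1$, condition (6) holds in round $k$. Furthermore,

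$$
\frac{d_j}{d_3}\le\frac{11}{18}\ \text{ if }c_j=0,\qquad \frac{d_j}{d_3}\ge\frac{18}{11}\ \text{ if }c_j\ge1 .
$$

Thus the zero tests in rule 2 are correct.

The bank of round $k$ was last used in round $k-2$, if at all. By (6) and (8), all its timers had rung by the event $b$ of round $k-1$, and the events $a_j$ of round $k$ come at least $n_0$ steps later. So the bank has rested, and (7) holds in round $k$. By induction the display neurons follow the machine.

*Halting.* Let $\dagger$ be the display neuron of "halt". Its outgoing synapses have no effect before its first spike, which comes after time $\Delta$. Without these synapses the state is bounded, uniformly in $n$ and $\Delta$. Let $B>0$ bound all $J_i$ from time $\Delta$ on.

For every $i$ put $K_{i\dagger}=-2B$, and take $W_{i\dagger}$ sufficiently negative. One step after $\dagger$ fires, all $u_i$ and all $J_i$ are negative. In the absence of spikes $u_i(t+1)=\gamma u_i(t)+\alpha J_i(t)$, so they remain negative and the orbit dies. If the machine never halts, $P$ fires forever. This proves the main assertion.

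*Assertion 1.* For $\alpha>\gamma$, every step above tolerates small changes of all the weights, uniformly in $n$. Take $\Delta$ so large that the currents of the five extra sensors are below $\kappa$ from time $\Delta$ on. Then $B=3\kappa/(1-\alpha)$ is admissible. All entries of $K$ are therefore $O(\kappa)$, and $\kappa$ can be chosen arbitrarily small.

*Assertion 2.* Before adding the synapses of $\dagger$, give each neuron $j$ an *echo* $j'$. This is an OR gate with the single input $j$, silent at time $0$. Then replace the weights by

$$
\widetilde W=0,\qquad \widetilde K_{ij}=K_{ij}+W_{ij},\qquad \widetilde K_{ij'}=-\alpha W_{ij},
$$

where $i$ runs over all neurons, echoes included. Start both networks from the same state. Since $\eta_{j'}(t+1)=\eta_j(t)$, induction in (1) gives

$$
\widetilde J_i(t)=J_i(t)+\sum_jW_{ij}\eta_{j'}(t),\qquad \widetilde V_i(t)=V_i(t).
$$

So the raster plots coincide. Finally, subtract a large constant from each $\widetilde K_{i\dagger}$. As before, all $u_i$ and $J_i$ become negative after $\dagger$ fires.

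*Assertion 3.* Choose $\kappa$ and the weights from $\dagger$ rational. All other weights and initial values are rational expressions in $\alpha$ and $\gamma$. The integer $d_1$ can be computed from $n$, because $\Lambda$ is a computable real number. ∎

**Corollary 2.** *Let $\alpha\ne\gamma$ be rational numbers in $(0,1)$ and let $I=I_c$. There is a fixed network, with rational weights and $W=0$, for which no algorithm decides whether the orbit of a given rational state dies. Nor does any algorithm decide whether its raster plot is eventually periodic.*

*Proof.* Apply Theorem 3 to a machine with an undecidable set of halting inputs. If it halts on $n$, the orbit of $x_n$ dies. Otherwise the display neurons fire infinitely often, at intervals that tend to infinity by (7). ∎

## 6 Discussion

### 6.1 The edge of chaos.

In [4, 5] the edge of chaos is the set of parameters for which the asymptotic dynamics touches the threshold. Although this set is negligible, Theorem 1 shows that the bifurcation diagram next to one of its points can encode any set decidable in linear space. Theorem 3 shows that, with a second decay rate, unbounded computation can take place on the edge itself. The exceptional current in Theorem 2 is a single value, so this is consistent with periodicity being generic when the current is also allowed to vary.

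### 6.2 Firing rates.

On a non-halting orbit of Theorem 3, the ratio of the lengths of consecutive rounds tends to $(\Lambda-1)\Lambda^2\ge18$. The output gate that records the parity of the round therefore has no asymptotic firing rate. For $\alpha>\gamma$ and $I=I_c$, this happens on an open set of weights and of initial states.

### 6.3 Open questions.

When $\alpha=\gamma$ and $I=I_c$, generic periodicity fails by Theorem 2, but Lemma 3 does not apply. We do not know whether such networks can be universal. Nor have we proved a converse to Theorem 1, which would describe all the sets $\mathcal D(W)$.
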